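\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\textnormal{\textsf{Var}}}
\newcommand{\kl}{D_{\operatorname{KL}}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Mspace}[1]{\mathcal{M}(#1)}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\bn}{\bar{n}}
\renewcommand{\d}{\mathrm{d}}

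\title{How much easier is estimating the optimal risk than learning?\\ Converses to the unified PAC-Bayes recipe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recipe of Chugg, Wang and Ramdas builds time-uniform risk bounds from supermartingales and reverse submartingales. We determine how much any other method can gain when the goal is to find the best achievable risk. The results hold for all bounded losses.
First, no distribution-free estimator improves on the minimum training error by more than a logarithmic factor in sample size, whether at fixed accuracy or at any polynomial rate slower than $n^{-1/2}$. The gain from $n$ to $n\log n$ known for particular functionals is thus the largest possible for any convex Lipschitz functional, and several known minimax lower bounds become special cases.
Second, over any convex model on a finite alphabet of any size, an estimator of the optimal risk with error $(A/n)^\alpha$ yields a learner that competes with every posterior $\rho$ up to $O\big((A\sqrt{1+\kl(\rho\|\nu)}/n)^\alpha\big)$, and a supermartingale certifies its risk at all times. Learning therefore costs at most a factor $\sqrt{\mathrm{KL}}$ more samples than estimating. Both the logarithm and the square root are sharp.
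Finally, in the distribution-free setting at fixed accuracy, estimating and learning are equivalent up to logarithmic factors in the sample size and the alphabet size.
\end{abstract}

{\small\setcounter{tocdepth}{1}\tableofcontents}

\section{Introduction}

PAC-Bayesian theory \citep{mcallester,seeger,catoni} supplies certificates that a randomized predictor has small risk. \citet{chugg} traced much of this theory to two kinds of process, nonnegative supermartingales and reverse submartingales, and used Ville's inequalities to make the bounds hold at all times. Each kind of process suggests a way to answer a basic question about a learning problem: how small can the risk be made? The forward way is to learn a posterior and test it on incoming data. The reverse way is to track the minimum training error, whose negative is a convex functional of the empirical measure and hence a reverse submartingale \citep{manole}.

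The recipe comes with no converse, and both ways can be beaten. The distance from a distribution on $k$ points to the uniform one can be estimated from order $k/\log k$ observations, whereas the plug-in estimator needs order $k$ \citep{valiant}. Many other functionals allow $n$ observations to do the work of $n\log n$ \citep{jiao,wu,hao}. For isotropic covariates in dimension $d$, the risk of the best linear predictor can be estimated from order $\sqrt d$ observations, long before a good predictor can be found \citep{kong}. These results concern particular families of problems. Could some other loss allow an estimator to beat the training error by much more than a logarithm? And how far ahead of learning can estimation be?

In this work we answer both questions for general bounded losses. Without assumptions on the distribution, the gain over the training error is at most logarithmic. Over any convex model, the gain over learning is at most the square root of the KL divergence that appears in PAC-Bayes bounds.

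The first proof combines (A) the reverse submartingale property, extended to weighted samples, with (B) moment matching, applied to the weights so that one construction serves every loss. The second proof regards a good posterior as advice about the data distribution. We (C) replace the advice by a synthetic sample that carries a fraction of its information, and (D) repeat over geometrically shrinking epochs until no advice is left.

\subsection{Setting}

Fix a measurable loss $f:\cZ\times\Theta\to[0,1]$. Unless stated otherwise, the data $Z_1,Z_2,\dots$ are i.i.d. For a distribution $P$ on $\cZ$ let $R_P(\theta)=\E_{Z\sim P}f(Z,\theta)$. The \emph{optimal risk} and the \emph{minimum training error} are
\[
R^*(P)=\inf_\theta R_P(\theta),\qquad \hR^*_t=\inf_\theta\frac1t\sum_{i=1}^tf(Z_i,\theta).
\]
The functional $R^*$ is concave and $1$-Lipschitz in total variation. Every supremum of uniformly bounded linear functionals is an affine function of some $R^*$, so the setting also covers, for instance, integral probability metrics to a fixed distribution.

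We compare three quantities. The first is the \emph{optimism} of the training error,
\[
b_t(P)=R^*(P)-\E_P\hR_t^*\in[0,1],\qquad b_t=\sup_Pb_t(P).
\]
The second is the minimax error of estimating the optimal risk over a model $\cP$,
\[
\eps_n(\cP)=\inf_{T:\cZ^n\to[0,1]}\ \sup_{P\in\cP}\ \E_P|T(Z^n)-R^*(P)|.
\]
We write $\eps_n$ when $\cP$ contains all distributions, and call this case \emph{distribution-free}. The third is the risk of a \emph{learner}, which is a map from $Z^N$ to a posterior $\hrho_N$ in the set $\Mspace\Theta$ of distributions on $\Theta$. When the data have law $Q$, this risk is $\cR_Q(\hrho_N)=\E_Q\E_{\theta\sim\hrho_N}R_Q(\theta)$.

For comparison, recall the classical oracle inequality \citep{catoni}. Given a prior $\nu$ and $K>0$, a suitably tuned Gibbs posterior satisfies
\begin{equation}\label{eq:gibbs}
\cR_Q(\hrho_N)\le\E_\rho R_Q(\theta)+\sqrt{K/(2N)}\quad\text{for all $Q$ and all $\rho$ with }\kl(\rho\|\nu)\le K.
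\end{equation}

In Section~\ref{sec:reverse}, $\cZ$ is any measurable space and $\Theta$ is countable. In Sections~\ref{sec:advice} and~\ref{sec:forward}, $\cZ$ is finite, the set of loss vectors $\{f(\cdot,\theta)\}$ is closed, and $\cP$ is closed and convex. Section~\ref{sec:reverse} applies there too, since a countable subset of $\Theta$ then gives the same $R^*$. No bound depends on $|\cZ|$ unless it appears explicitly.

\subsection{Contributions and Outline}

Our first main result (Theorem~\ref{thm:reverse}) implies that, for every loss,
\begin{equation}\label{eq:intro1}
b_N\le2\eps_n+O\Big(\frac{n\log n}{N}+\frac1n\Big).
\end{equation}
It also implies that if $\eps_n\lesssim(n\log n)^{-\alpha}$ for some $\alpha<1/2$, then $b_N\lesssim N^{-\alpha}$. Read one way, this says that the reverse submartingale bound for $R^*$ is nearly optimal in every problem. Read the other way, it turns a calculation of the plug-in bias into a lower bound for all estimators (Table~\ref{tab:lower}).

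Our second main result (Theorem~\ref{thm:sqrt}) is a PAC-Bayes oracle inequality. If $\eps_n(\cP)\le\sqrt{A/n}$ for all $n$, then some learner satisfies
\begin{equation}\label{eq:intro2}
\cR_Q(\hrho_N)\le\E_\rho R_Q(\theta)+C\sqrt{\frac{A\sqrt{1+\kl(\rho\|\nu)}}{N}}\quad\text{for all $Q\in\cP$ and all $\rho$.}
\end{equation}
The divergence enters with exponent $1/4$, against $1/2$ in \eqref{eq:gibbs}. The better of the two bounds is optimal up to constants for all values of the parameters (Theorem~\ref{thm:sharp}). Combining the two methods, Theorem~\ref{thm:free} shows that in the distribution-free case an $n$-sample estimator yields a learner using $O(n\log n\log|\cZ|)$ samples, at any fixed accuracy.

\begin{table}[t]
\small\centering
\begin{tabular}{llll}
\emph{Functional} & \emph{Optimism} & \emph{Corollary~\ref{cor:law} gives} & \emph{Existing result}\\ \hline
Distance to uniformity on $k$ points & $b_{\lfloor k/2\rfloor}\ge1/4$ & $n\gtrsim k/\log k$ & \citet{valiant}\\
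Optimal error, VC dimension $d$ & $b_{\lfloor d/2\rfloor}\ge1/4$ & $n\gtrsim d/\log d$ & \citet{blais}\\
$W_1$ to uniform on $[0,1]^d$, $d\ge3$ & $b_t\asymp t^{-1/d}$ & $\eps_n\gtrsim(n\log n)^{-1/d}$ & \citet{nilesweed}\\
$\sum_zP(z)^{1+\alpha}$, $0<\alpha<1/2$ & $b_t\asymp t^{-\alpha}$ & $\eps_n\gtrsim(n\log n)^{-\alpha}$ & \citet{jiao}
\end{tabular}
\caption{Lower bounds, originally proved by separate arguments, that follow from Theorem~\ref{thm:reverse} and standard estimates of the plug-in bias. The first two rows are sample sizes at a small constant accuracy.}
\label{tab:lower}
\end{table}

The closest general result to \eqref{eq:intro1} that we know is due to \citet{shalev}, who showed by subsampling that learnability forces the training error to converge. Their argument has $n^2/N$ where \eqref{eq:intro1} has $(n\log n)/N$. Moment matching is the standard tool behind the entries of Table~\ref{tab:lower}; see \citet{raskhodnikova,valiant,wu}. Of those entries, the reduction of \citet{blais} from support size estimation is the nearest in spirit to ours.

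The closest results to \eqref{eq:intro2} convert an algorithm that tells structured binary labels from pure noise into a learner \citep{vadhan,kothari}. Those reductions preserve computational efficiency, which ours does not. They are specific to binary classification, and that of \citet{kothari} turns $n$ samples into order $n^3$. Our proof uses the pinning argument of \citet{montanari} and \citet{raghavendra}, which \citet{fawzi} and \citet{blanc} have also applied to reductions between sampling models. Pinning pays for the entropy of the \emph{data}. The new step is a recursion that replaces this cost by a divergence on the \emph{parameters}.

\textit{Outline.} Section~\ref{sec:background} collects the tools. Section~\ref{sec:reverse} proves the converse for reverse submartingales. Section~\ref{sec:advice} gives a master oracle inequality, which Section~\ref{sec:forward} applies to convex models and to the distribution-free case. Appendix~\ref{app} contains the remaining proofs.

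\section{Background}\label{sec:background}

\textit{Notation.} We write $Z^n=(Z_1,\dots,Z_n)$, and $H$ and $I$ for entropy and mutual information in nats. The constants $C_\alpha$, $c_\alpha$ and $C_\gamma$ depend only on their subscripts and may change from line to line.

We use two ingredients of the recipe of \citet{chugg}. Ville's inequalities state that $\Pr(\exists t\ge t_0:M_t\ge u)\le\E M_{t_0}/u$ if $(M_t)$ is a nonnegative supermartingale or a nonnegative reverse submartingale. The Donsker--Varadhan inequality states that $\E_\mu h\le\kl(\mu\|\pi)+\log\E_\pi e^h$ for bounded $h$.

The process $(-\hR_t^*)$ is a supremum of reverse martingales, so it is a reverse submartingale and $b_t(P)$ is nonincreasing. We need this monotonicity for unequal weights.

\begin{lemma}[Weighted samples]\label{lem:weights}
If $X_1,\dots,X_N$ are i.i.d.\ from $P$ and $(w_i)_{i\le N}$ is a fixed probability vector, then $\E R^*(\sum_iw_i\delta_{X_i})\le R^*(P)-b_N(P)$.
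\end{lemma}
\begin{proof}
The left side is unchanged by cyclic shifts of the weights. The $N$ shifted measures average to the empirical measure, and $R^*$ is concave.
\end{proof}

The next lemma supplies two laws for the weights. One sits almost entirely at zero, and the other avoids zero. The proof, in Appendix~\ref{app:moments}, takes a divided difference on the perfect squares, a device used by \citet{spalek}.

\begin{lemma}[Matched moments]\label{lem:moments}
Let $0<\eta\le1/4$, let $L\ge2$ be an integer, and put $\X=\{1/2\}\cup\{j^2:2\le j\le L\}$. There are probability measures $\mu_0$ on $\{0\}\cup\X$ and $\mu_1$ on a finite subset of $[\eta,L^2]$ whose first $L$ moments agree, such that $\mu_0(\{x\})\le3\eta/x^2$ for all $x\in\X$.
\end{lemma}

Finally, we use the standard passage from Bayes risk to minimax risk.

\begin{lemma}[Minimax]\label{lem:minimax}
Let $\cZ$ be finite and the set of loss vectors closed. Let $(Q_i,r_i)$ be any family of distributions and real numbers. Suppose that $\E R^*(\E[Q_i\mid Z^N])\le\E r_i$ whenever $i$ is a random index with finitely many values and $Z^N$ is i.i.d.\ from $Q_i$ given $i$. Then some learner satisfies $\cR_{Q_i}(\hrho_N)\le r_i$ for every $i$.
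\end{lemma}
\begin{proof}
Identify a learner with a map from $\cZ^N$ to the convex hull of the loss vectors. These maps form a compact convex set, on which each $\cR_{Q_i}-r_i$ is continuous and affine. By hypothesis, the Bayes rule makes any finite convex combination of these functions nonpositive. By the minimax theorem, any finitely many of them can be made nonpositive together. Compactness gives the claim.
\end{proof}

\section{A Converse for Reverse Submartingales}\label{sec:reverse}

For $n\ge2$ define the enlarged sample size
\[
\bn=22\,n\lceil2\log_2n\rceil.
\]
The following theorem says that an accurate estimator improves any a priori bound on the optimism, as soon as $N$ is large compared with $\bn$.

\begin{theorem}[Master converse]\label{thm:reverse}
Let $0\le\alpha<1/2$ and $\beta,B\ge0$, and suppose that $b_s\le\beta+Bs^{-\alpha}$ for all $s\ge1$. Then for all $n\ge2$ and $N\ge1$,
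\begin{equation}\label{eq:master}
b_N\le\beta+2\eps_n+\frac6n+\frac{60}{1-2\alpha}\Big(\frac{\bn}{N}\Big)^{1-2\alpha}\frac{B}{N^\alpha}.
\end{equation}
The hypothesis always holds with $\alpha=\beta=0$ and $B=1$, so every loss satisfies
\begin{equation}\label{eq:uncond}
b_N\le2\eps_n+\frac6n+\frac{60\,\bn}{N}.
\end{equation}
\end{theorem}

\begin{proof}
If $N<52\bn$, the last term of \eqref{eq:master} is at least $BN^{-\alpha}$ and there is nothing to prove. Otherwise apply Lemma~\ref{lem:moments} with $\eta=2\bn/N\le1/26$ and $L=\lceil2\log_2n\rceil$. Summing its bound over $\X$ gives
\[
\mu_0(\{0\})\ge1-13\eta\ge\tfrac12,\qquad\int x\,\d\mu_1=\int x\,\d\mu_0\le8\eta\le1.
\]
Fix a distribution $P$.

\textit{Step 1: two random distributions.} Let $i\in\{0,1\}$. For each $x>0$ in the support of $\mu_i$, draw a Poisson count $C_x$ with mean $\bn\mu_i(\{x\})/x$ and then $C_x$ points from $P$, all independently. Put mass $x/\bn$ on each of these points, and add the measure $\mu_i(\{0\})P$. Call the result $\xi_i$. Its total mass $S_i$ has mean $1$ and variance $\bn^{-1}\int x\,\d\mu_i\le1/\bn$. Set $Q_i=\xi_i/S_i$. Note that $S_0\ge1/2$. If $S_1=0$, let $Q_1$ be the point mass at an independent draw from $P$.

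\textit{Step 2: their optimal risks.} The measure $Q_1$ is a weighted sample from $P$. The total count is Poisson with mean at most $\bn/\eta=N/2$, so by Chebyshev's inequality it exceeds $N$ with probability at most $2/N\le1/n$. Conditioning on the counts and applying Lemma~\ref{lem:weights},
\begin{equation}\label{eq:Q1}
\E R^*(Q_1)\le R^*(P)-b_N(P)+1/n.
\end{equation}
The measure $Q_0$ is a mixture of $P$ and, for each $x\in\X$ with $C_x\ge1$, an empirical measure of $C_x$ points. The latter has mixture weight $xC_x/(\bn S_0)\le2xC_x/\bn$. By concavity of $R^*$, the hypothesis on $b_s$, and Jensen's inequality,
\[
R^*(P)-\E R^*(Q_0)\le\beta+2B\sum_{x\in\X}\frac{x}{\bn}(\E C_x)^{1-\alpha}\le\beta+2B\,\bn^{-\alpha}(3\eta)^{1-\alpha}\sum_{x\in\X}x^{3\alpha-2}.
\]
The last sum is at most $4+\int_1^\infty u^{6\alpha-4}\d u\le5/(1-2\alpha)$, and $(3\eta)^{1-\alpha}\le6(\bn/N)^{1-\alpha}$. Hence
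\begin{equation}\label{eq:Q0}
\E R^*(Q_0)\ge R^*(P)-\beta-\frac{60}{1-2\alpha}\Big(\frac{\bn}{N}\Big)^{1-2\alpha}\frac{B}{N^\alpha}.
\end{equation}

\textit{Step 3: their samples look alike.} Given $\xi_i$, let $\Pi_i$ be a Poisson process with mean measure $2n\xi_i$. A point of mass $x/\bn$ appears in $\Pi_i$ a Poisson number of times with mean $u(x)=2nx/\bn\le L/11$. The part $\mu_i(\{0\})P$ contributes single draws from $P$. By Poisson thinning, $\Pi_i$ can therefore be generated as follows. Independently for each $r\ge1$, draw a Poisson number of points from $P$, with mean
\[
\lambda_r(\mu_i)=\frac{2n}{r!}\int e^{-u(x)}u(x)^{r-1}\,\d\mu_i(x)\qquad(0^0=1),
\]
and repeat each of them $r$ times. The total variation distance between the laws of $\Pi_0$ and $\Pi_1$ is thus at most $\sum_r|\lambda_r(\mu_0)-\lambda_r(\mu_1)|$. Expand the exponential. The powers $u^q$ with $q\le L$ cancel, and for $q>L$ the two integrals of $u^q$ differ by at most $(L/11)^q$. Using $q!\ge(q/e)^q$ and $2e/11<1/2$,
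\[
\sum_r|\lambda_r(\mu_0)-\lambda_r(\mu_1)|\le2n\sum_{q>L}\Big(\frac L{11}\Big)^q\sum_{j=0}^q\frac1{j!\,(q-j)!}=2n\sum_{q>L}\frac{(2L/11)^q}{q!}\le2n\,2^{-L}\le\frac2n.
\]

\textit{Step 4: conclusion.} Let $T:\cZ^n\to[0,1]$ satisfy $|\E_QT-R^*(Q)|\le\eps$ for all $Q$. Let $\widetilde T(\Pi)$ apply $T$ to $n$ points of $\Pi$ sampled without replacement, and equal zero if $\Pi$ has fewer than $n$ points. The size of $\Pi_i$ has mean $2n$ and variance $2n+4n^2\Var(S_i)\le3n$, so it is below $n$ with probability at most $3/n$. Given $\xi_i$ and a size of at least $n$, the selected points are i.i.d.\ from $Q_i$. Hence $0\le\E[\E_{Q_i}T]-\E\widetilde T(\Pi_i)\le3/n$. Together with Step 3, this gives
\[
\E R^*(Q_0)-\E R^*(Q_1)\le2\eps+5/n.
\]
Combine this with \eqref{eq:Q1} and \eqref{eq:Q0}, let $\eps\downarrow\eps_n$, and take the supremum over $P$.
\end{proof}

The proof uses only the bias of the estimator, and it needs no concentration of $R^*(Q_i)$. Concavity, on the other hand, is essential. The probability that $n$ draws are distinct is a bounded functional with an unbiased $n$-sample estimator, yet at a nonatomic $P$ its plug-in bias stays large until $N$ is of order $n^2$.

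\subsection{A Time-Uniform Bound from Any Estimator}

The first consequence is that any fixed-time estimator can be traded for a time-uniform bound on the training error.

\begin{corollary}[Anytime bound for the training error]\label{cor:anytime}
Let $n\ge2$, $\eps\ge\max\{\eps_n,1/n\}$ and $N\ge60\bn/\eps$. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge N$,
\[
|\hR_t^*-R^*(P)|\le9\eps+\sqrt{\frac{\log(2/\delta)}{2N}}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:uncond}, $b_N\le9\eps$. For $\lambda>0$, the reverse submartingale $\exp\{\lambda(R^*(P)-\hR_t^*)\}$ has mean at most $\exp\{\lambda b_N+\lambda^2/(8N)\}$ at time $N$, by the bounded differences inequality. Apply Ville's inequality at level $\delta/2$ and optimize $\lambda$. For the other side, $\hR_t^*$ is at most the empirical risk of a fixed $\theta$ with $R_P(\theta)\le R^*(P)+\eps$. This empirical risk is a reverse martingale, and the same argument applies to it.
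\end{proof}

\subsection{The $n\log n$ Law}

For polynomial rates, the full strength of \eqref{eq:master} removes the factor $1/\eps$ from the sample size.

\begin{corollary}[The $n\log n$ law]\label{cor:law}
Let $0<\alpha<1/2$.
\begin{enumerate}
\item[(a)] If $b_N\ge1/4$ and $\eps_n\le1/10$, where $n\ge2$, then $n\log n\ge cN$ for an absolute constant $c>0$.
\item[(b)] If $b_t\asymp t^{-\alpha}$, then $\eps_n\gtrsim(n\log n)^{-\alpha}$ for all large $n$.
\item[(c)] If $A\ge1$ and $\eps_n\le(A/(n\log n))^\alpha$ for all $n\ge2$, then $b_N\le C_\alpha(A/N)^\alpha$ for all $N\ge1$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:law}. Parts (b) and (c) are sharp for every $\alpha$. Indeed, the power sum $\sum_zP(z)^{1+\alpha}$ on a countable alphabet is an affine function of $R^*$ for the loss
\[
f(z,\theta)=\tfrac12\Big[(1+\alpha)(1-\theta_z^\alpha)+\alpha\sum_y\theta_y^{1+\alpha}\Big],
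\]
where $\theta$ ranges over finitely supported rational probability vectors. Its optimism is of order $t^{-\alpha}$, and \citet{jiao} construct an estimator with error $O((n\log n)^{-\alpha})$ whatever the alphabet size.

\section{A General Recipe for Removing Advice}\label{sec:advice}

We now turn to learning. By Lemma~\ref{lem:minimax} we may treat the data distribution as random.

A \emph{Bayesian experiment} consists of a random $P\in\cP$, a random variable $V$, and observations $Y_1,Y_2,\dots$ that are i.i.d.\ from $P$ given $(P,V)$. We write
\[
\bar P_j=\E[P\mid V,Y^j],\qquad a=I(P;Y_1\mid V).
\]
The Bayes risk after $j$ observations is $\E R^*(\bar P_j)$. It is nonincreasing in $j$, by concavity.

\begin{definition}[Regularity]
Let $D\ge1$ and $0<\gamma\le1/2$. The pair $(f,\cP)$ is \emph{$(D,\gamma)$-regular} if, in every Bayesian experiment and for every $\ell\ge1$,
\[
\E R^*(\bar P_\ell)\le\E R^*(P)+(Da/\ell)^\gamma.
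\]
\end{definition}

Section~\ref{sec:forward} shows that estimators of the optimal risk imply regularity. On its own the condition is weak, because $a$ can be as large as $\log|\cZ|$. The next theorem shows that it improves itself: the ratio $a/\ell$ can be replaced by $(1+\kl(\rho\|\nu))/N^2$.

\begin{theorem}[Master oracle inequality]\label{thm:oracle}
Let $(f,\cP)$ be $(D,\gamma)$-regular. For every prior $\nu\in\Mspace\Theta$ and $N\ge1$ there is a learner such that, for all $Q\in\cP$ and $\rho\in\Mspace\Theta$,
\[
\cR_Q(\hrho_N)\le\E_\rho R_Q(\theta)+C_\gamma\Big(\frac{D\,(1+\kl(\rho\|\nu))}{N^2}\Big)^{\gamma}.
\]
\end{theorem}

The proof rests on a comparison between advice and data. Let $Q\in\cP$ be random, with finitely many values. For a random variable $W$, write $\cB(W)=\E R^*(\E[Q\mid W])$ for the Bayes risk of a learner who sees $W$. Seeing more can only decrease it.

\begin{lemma}[Advice is worth few samples]\label{lem:advice}
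Let $(f,\cP)$ be $(D,\gamma)$-regular, and let $Z_1,Z_2,\dots$ be i.i.d.\ from $Q$ given $(Q,U,V)$. If $I(Q;U\mid V)\le K$ and $K\ge1$, then for all $N\ge1$,
\[
\cB(V,Z^N)\le\cB(V,U)+C_\gamma(DK/N^2)^\gamma.
\]
\end{lemma}

\begin{proof}
\textit{One epoch.} Suppose that $I(Q;U\mid V)\le\kappa$, and fix integers $m,\ell\ge1$. We construct a function $V'$ of $(V,Z^m)$ and new advice $U'$ such that
\begin{equation}\label{eq:epoch}
I(Q;U'\mid V')\le\frac{\ell\kappa}{m},\qquad\cB(V',U')\le\cB(V,U)+\Big(\frac{D\kappa}{m\ell}\Big)^\gamma.
\end{equation}
By the chain rule and data processing,
\[
\sum_{t=0}^{m-1}I(U;Z_{t+1}\mid V,Z^t)=I(U;Z^m\mid V)\le\kappa.
\]
Choose $t<m$ whose term is at most $\kappa/m$. Put $V'=(V,Z^t)$ and $P=\E[Q\mid V',U]$, which lies in $\cP$ by convexity. Conditionally on all the variables so far, including the whole sequence $(Z_i)$, draw synthetic observations $Y_1,Y_2,\dots$ i.i.d.\ from $P$. The new advice is $U'=Y^\ell$.

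The triples $(V',U,Y_1)$ and $(V',U,Z_{t+1})$ have the same law, so
\[
I(P;Y_1\mid V')\le I(U;Y_1\mid V')\le\kappa/m.
\]
Given $(V',U)$, the $Y_i$ are i.i.d.\ and independent of $Q$. This has two consequences. First,
\[
I(Q;Y^\ell\mid V')\le I(U;Y^\ell\mid V')\le\ell\,I(U;Y_1\mid V')\le\ell\kappa/m.
\]
Second, $\E[Q\mid V',Y^\ell]=\E[P\mid V',Y^\ell]$. Regularity, applied to the experiment $(P,V',(Y_i))$, now gives $\cB(V',U')\le\E R^*(P)+(D\kappa/(m\ell))^\gamma$. Since $\E R^*(P)=\cB(V',U)\le\cB(V,U)$, this proves \eqref{eq:epoch}. The unused observations $Z_{m+1},Z_{m+2},\dots$ are i.i.d.\ from $Q$ given $(Q,U',V')$, so the construction can be repeated.

\textit{Iteration.} We may assume $N\ge32$ and $DK\le N^2$, since otherwise the claim is trivial with $C_\gamma\ge32$. Choose $r\ge4$ with $2^{r+1}\le N<2^{r+2}$. Run epochs $i=0,\dots,r-4$ with $m_i=2^{r-i}$ and $\ell_i=m_i/16$. They use at most $N$ observations in total. By \eqref{eq:epoch}, the advice entering epoch $i$ has information at most $\kappa_i=16^{-i}K$, and
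\[
\frac{\kappa_i}{m_i\ell_i}=16K\,4^{-r-i}\le256\cdot4^{-i}\frac K{N^2}.
\]
The increases in Bayes risk therefore sum to at most $C_\gamma(DK/N^2)^\gamma$.

Let $(V'',U'')$ be the final pair. Then $V''$ is a function of $(V,Z^N)$, and $I(Q;U''\mid V'')\le16^{3-r}K\le2^{20}K/N^4$. For a fresh observation $Z$, the Lipschitz property of $R^*$ and Pinsker's inequality give
\[
\cB(V'')-\cB(V'',U'')\le\E\tv\big(\E[Q\mid V'',U''],\E[Q\mid V'']\big)\le\sqrt{I(U'';Z\mid V'')}\le\frac{2^{10}\sqrt K}{N^2}.
\]
This is at most $32(DK/N^2)^\gamma$. Since $\cB(V,Z^N)\le\cB(V'')$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Assume $N\ge2$ and put $M=\lfloor N/2\rfloor$. By Lemma~\ref{lem:minimax}, it suffices to prove the bound on average for a random pair $(Q,\rho)$ with finitely many values and $\kl(\rho\|\nu)<\infty$. Let $J=\lceil\log_2(1+\kl(\rho\|\nu))\rceil$. Given $(Q,\rho)$, draw $U\sim\rho$ independently of the data. A learner who sees $U$ can play it, so $\cB(J,U)\le\E\,\E_\rho R_Q(\theta)$.

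Conditionally on $J=j$, we have $I(Q;U)\le\E[\kl(\rho\|\nu)\mid J=j]\le2^j$. Applying Lemma~\ref{lem:advice} under each of these conditional laws and averaging,
\[
\cB(J,Z^M)\le\E\,\E_\rho R_Q(\theta)+C_\gamma(D/M^2)^\gamma\,\E2^{\gamma J}.
\]
It remains to remove $J$. Comparison with the law $j\mapsto2^{-j-1}$ shows that $H(J)\le K':=\E[J+1]$. Apply Lemma~\ref{lem:advice} again, with $V=Z^M$, advice $J$, and $M$ further observations. The additional cost is $C_\gamma(DK'/M^2)^\gamma$, and $(K')^\gamma\le K'\le C_\gamma\E2^{\gamma J}$. Since $2^J\le2(1+\kl(\rho\|\nu))$, this is the required bound on $\cB(Z^N)$.
\end{proof}

\section{Converses for Supermartingales}\label{sec:forward}

We verify regularity in two ways. Both start from the pinning argument, which finds a stretch of time over which the posterior mean barely moves.

\begin{lemma}[Pinning]\label{lem:pinning}
In any Bayesian experiment and for all $\ell,M\ge1$, there is $j<\ell$ such that $\E\kl(\bar P_{j+i}\|\bar P_j)\le Ma/\ell$ for all $0\le i\le M$.
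\end{lemma}
\begin{proof}
Let $H_j=H(Y_{j+1}\mid V,Y^j)$. Given $(V,Y^j)$, every later observation has law $\bar P_j$, so $\E\kl(\bar P_{j+i}\|\bar P_j)=H_j-H_{j+i}$. Thus $(H_j)$ is nonincreasing. Also $H_j\ge H(Y_1\mid P,V)=H_0-a$. Hence $\sum_{j<\ell}(H_j-H_{j+M})=\sum_{i<M}(H_i-H_{i+\ell})\le Ma$, and we take the smallest term on the left.
\end{proof}

\subsection{Convex Models}

\begin{theorem}[Learning from an estimator]\label{thm:sqrt}
Let $A\ge1$ and $0<\alpha\le1/2$, and suppose that $\eps_n(\cP)\le(A/n)^\alpha$ for all $n\ge1$. For every prior $\nu$ and $N\ge1$ there is a learner such that, for all $Q\in\cP$ and $\rho\in\Mspace\Theta$,
\[
\cR_Q(\hrho_N)\le\E_\rho R_Q(\theta)+C_\alpha\Big(\frac{A\sqrt{1+\kl(\rho\|\nu)}}{N}\Big)^{\alpha}.
\]
\end{theorem}

\begin{proof}
Put $e_n=256(A/n)^\alpha$. Appendix~\ref{app:tails} constructs, for each $n$, an estimator $T$ with
\begin{equation}\label{eq:tails}
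\log\E_P\exp\{|T(Z^n)-R^*(P)|/e_n\}\le3\quad\text{for all }P\in\cP.
\end{equation}
Consider a Bayesian experiment, and take $j$ from Lemma~\ref{lem:pinning} with $M=n$. By the chain rule, the expected KL divergence of the law of $(Y_{j+1},\dots,Y_{j+n})$ given $(V,Y^j)$ from $\bar P_j^{\otimes n}$ is
\[
\sum_{i<n}\E\kl(\bar P_{j+i}\|\bar P_j)\le n^2a/\ell.
\]
Evaluate $T$ on these $n$ observations. The Donsker--Varadhan inequality and \eqref{eq:tails} at $\bar P_j\in\cP$ give $\E[R^*(\bar P_j)-T]\le e_n(3+n^2a/\ell)$. Jensen's inequality and \eqref{eq:tails} at $P$ give $\E[T-R^*(P)]\le3e_n$. Therefore
\[
\E R^*(\bar P_\ell)-\E R^*(P)\le e_n(6+n^2a/\ell).
\]
If $u=a/\ell\in(0,1]$, the choice $n=\lceil u^{-1/2}\rceil$ bounds the right side by $2560(A^2u)^{\alpha/2}$. The same bound on the left side is trivial for $u>1$, and follows for $u=0$ by letting $n\to\infty$. So $(f,\cP)$ is $(C_\alpha A^2,\alpha/2)$-regular, and Theorem~\ref{thm:oracle} applies.
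\end{proof}

For finite $\Theta$ and a uniform prior, the theorem says that learning needs at most $O(\sqrt{\log|\Theta|})$ times as many samples as estimating the optimal risk. A supermartingale then certifies what has been learned, by the usual online-to-batch argument \citep{cesabianchi}.

\begin{corollary}[Anytime certificate]\label{cor:certificate}
Let $\hrho_0=\nu$ and let $\hrho_1,\hrho_2,\dots$ be the learners of Theorem~\ref{thm:sqrt}. For $\delta\in(0,1)$ put
\[
\bar\rho_t=\frac1t\sum_{i=1}^t\hrho_{i-1},\qquad w_t=\sqrt{\frac{\log(\log_2^2(4t)/\delta)}{t}},\qquad G_t=\frac1t\sum_{i=1}^t\E_{\hrho_{i-1}}f(Z_i,\theta)+w_t.
\]
For any data stream whose losses have a common conditional mean $R(\theta)$, with probability at least $1-\delta$ we have $\E_{\bar\rho_t}R(\theta)\le G_t$ for all $t\ge1$. If the data are i.i.d.\ from $Q\in\cP$, then for all $t$ and $\rho$,
\[
\E G_t\le\E_\rho R_Q(\theta)+C_\alpha\Big(\frac{A\sqrt{1+\kl(\rho\|\nu)}}{t}\Big)^\alpha+w_t.
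\]
\end{corollary}
\begin{proof}
Let $S_t=\sum_{i\le t}\E_{\hrho_{i-1}}[R(\theta)-f(Z_i,\theta)]$. By Hoeffding's lemma, $\exp(\lambda S_t-\lambda^2t/8)$ is a supermartingale. Ville's inequality with the best $\lambda$ gives $\Pr(\exists t\le2^{k+1}:S_t\ge\sqrt{2^k\log(1/\delta_k)})\le\delta_k$. A union bound with $\delta_k=\delta/((k+1)(k+2))$, $k\ge0$, proves the first claim. The second follows by averaging Theorem~\ref{thm:sqrt} over the sample sizes below $t$.
\end{proof}

\subsection{The Square Root Is Sharp}

For $\alpha=1/2$, the better of \eqref{eq:gibbs} and Theorem~\ref{thm:sqrt} cannot be improved for any values of the parameters.

\begin{theorem}[Matching lower bound]\label{thm:sharp}
There is $c>0$ such that the following holds for all $A\ge1$, $K\ge4$ and $N\ge1$. There are a loss on a finite space, a closed convex model $\cP$ with $\eps_n(\cP)\le\sqrt{A/n}$ for all $n$, and a prior $\nu$, such that every learner has
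\[
\cR_Q(\hrho_N)-\E_\rho R_Q(\theta)\ge c\,\min\bigg\{1,\ \sqrt{\frac KN},\ \sqrt{\frac{A\sqrt K}{N}}\bigg\}
\]
for some $Q\in\cP$ and some $\rho$ with $\kl(\rho\|\nu)\le K$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. In the simplest case the label is $y=Mx$ for an unknown symmetric $d\times d$ matrix $M$ over $\mathbb F_2$. Learning takes order $d$ observations, and $K$ is of order $d^2$. Yet any two observations satisfy $x\cdot y'=x'\cdot y$. Over mixtures of such models, a U-statistic that counts how often this identity holds estimates the optimal risk at a rate independent of $d$. The same identity underlies the stabilizer test of \citet{gross}.

\subsection{The Distribution-Free Case}

When the estimator works for all distributions, Theorem~\ref{thm:reverse} lets us replace it by the training error. The training error has more structure than a general estimator, and this narrows the gap to learning.

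\begin{lemma}[Learning from the training error]\label{lem:hybrid}
In any Bayesian experiment, for all integers $s,\ell\ge1$ and all $u>0$ with $a/\ell\le u$,
\[
\E R^*(\bar P_\ell)\le\E R^*(P)+b_s+2(su)^{1/3}.
\]
\end{lemma}
\begin{proof}
Assume $su\le1$, since otherwise the claim is trivial. Take $j$ from Lemma~\ref{lem:pinning} with $M=\lceil s^{2/3}u^{-1/3}\rceil$. Conditionally on the whole experiment, draw $X_1,\dots,X_s$ i.i.d.\ from $\bar P_j$. For a finite list $S$ of points let $\Lambda(S)=\min_\theta\sum_{z\in S}f(z,\theta)$. This function is superadditive, and appending a point increases it by an amount in $[0,1]$. Define
\[
S_{t,i}=(Y_{j+1},\dots,Y_{j+t},X_1,\dots,X_i),\quad F(t,i)=\E\Lambda(S_{t,i}),\quad h_{t,i}(z)=\Lambda(S_{t,i},z)-\Lambda(S_{t,i}).
\]
Given $(V,Y^{j+t},X^i)$, the point $X_{i+1}$ has law $\bar P_j$ and the point $Y_{j+t+1}$ has law $\bar P_{j+t}$. So for $t<M$ and $i<s$, Pinsker's inequality gives
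\[
[F(t,i+1)-F(t,i)]-[F(t+1,i)-F(t,i)]=\E\int h_{t,i}\,\d(\bar P_j-\bar P_{j+t})\le\sqrt{Mu/2}.
\]
Average over $t<M$ and $i<s$. The first bracket telescopes in $i$, and by superadditivity
\[
\frac{F(t,s)-F(t,0)}s\ge\frac{\E\Lambda(X^s)}s\ge\E R^*(\bar P_j)-b_s.
\]
The second bracket telescopes in $t$. Evaluating the loss at a minimizer of $R_P$ gives
\[
\frac{F(M,i)-F(0,i)}M\le\E R^*(P)+\frac sM.
\]
Hence $\E R^*(\bar P_j)\le\E R^*(P)+b_s+s/M+\sqrt{Mu/2}$. Each of the last two terms is at most $(su)^{1/3}$, and $\E R^*(\bar P_\ell)\le\E R^*(\bar P_j)$.
\end{proof}

\begin{theorem}[Distribution-free estimation implies learning]\label{thm:free}
Let $\cP$ be the set of all distributions on $\cZ$, where $2\le|\cZ|<\infty$, and let $N\ge1$.
\begin{enumerate}
\item[(a)] For every $n\ge2$ there is a learner such that, for all $Q$,
\[
\cR_Q(\hrho_N)\le R^*(Q)+2\eps_n+\frac6n+63\Big(\frac{\bn\log|\cZ|}{N}\Big)^{1/4}.
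\]
\item[(b)] Let $A\ge1$ and $0<\alpha<1/2$, and suppose that $\eps_n\le(A/(n\log n))^\alpha$ for all $n\ge2$. For every prior $\nu$ there is a learner such that, for all $Q$ and $\rho$,
\[
\cR_Q(\hrho_N)\le\E_\rho R_Q(\theta)+C_\alpha\Big(\frac{\sqrt{A\,(1+\kl(\rho\|\nu))}}{N}\Big)^{\frac{2\alpha}{1+3\alpha}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Assume $\zeta=\bn\log|\cZ|/N\le1$. Apply Lemma~\ref{lem:hybrid} with $V$ constant, $\ell=N$, $u=\log|\cZ|/N$ and $s=\lceil\bn\zeta^{-1/4}\rceil$. Then $2(su)^{1/3}\le3\zeta^{1/4}$, and \eqref{eq:uncond} gives $b_s\le2\eps_n+6/n+60\zeta^{1/4}$. Conclude by Lemma~\ref{lem:minimax}.

(b) By Corollary~\ref{cor:law}(c), $b_s\le C_\alpha(A/s)^\alpha$. Put $\gamma=\alpha/(1+3\alpha)$. For $0<Au\le1$, the choice $s=\lceil A(Au)^{-1/(1+3\alpha)}\rceil$ makes $b_s+2(su)^{1/3}\le C_\alpha(Au)^\gamma$. So $(f,\cP)$ is $(C_\alpha A,\gamma)$-regular by Lemma~\ref{lem:hybrid}, and Theorem~\ref{thm:oracle} applies.
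\end{proof}

In the other direction, validating a learner on $N$ fresh points shows that $\eps_{2N}$ is at most its worst-case excess risk plus $1/(2\sqrt N)$. Part (a) therefore makes the two tasks equivalent up to logarithmic factors at any fixed accuracy. Part (b) is free of the alphabet. It bounds the sample complexity of learning, at fixed accuracy, by the geometric mean of $A$ and the KL complexity. In particular, if competing with posteriors of divergence $K$ to a fixed accuracy needs order $K$ samples, as \eqref{eq:gibbs} allows, then $A$ must be at least of order $K$.

\section{Summary}

For determining the optimal risk, we have bounded how far either half of the recipe of \citet{chugg} can fall behind the best method. The reverse half loses at most a logarithm against distribution-free estimators. The forward half, which must exhibit a posterior, loses at most the square root of the KL complexity over any convex model. Both losses are attained.

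Some limitations remain. The learners come from the minimax theorem on a finite alphabet and need not be efficient, and we have not optimized constants. We also do not know whether Theorem~\ref{thm:free} is tight. It would be interesting to decide whether, in the distribution-free case, its dependence on the KL divergence can be made logarithmic.

\begin{thebibliography}{99}\small
\bibitem[Blais et al.(2021)]{blais} E.~Blais, R.~Ferreira Pinto Jr., and N.~Harms. VC dimension and distribution-free sample-based testing. \emph{STOC}, 2021.
\bibitem[Blanc and Valiant(2025)]{blanc} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. \emph{STOC}, 2025.
\bibitem[Catoni(2007)]{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem[Cesa-Bianchi et al.(2004)]{cesabianchi} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Trans.\ Inf.\ Theory}, 2004.
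\bibitem[Chugg et al.(2023)]{chugg} B.~Chugg, H.~Wang, and A.~Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. \emph{JMLR}, 2023.
\bibitem[Devroye et al.(2016)]{devroye} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~Oliveira. Sub-Gaussian mean estimators. \emph{Ann.\ Statist.}, 2016.
\bibitem[Fawzi et al.(2024)]{fawzi} O.~Fawzi, R.~Kueng, D.~Markham, and A.~Oufkir. Learning properties of quantum states without the IID assumption. arXiv:2401.16922, 2024.
\bibitem[Gross et al.(2021)]{gross} D.~Gross, S.~Nezami, and M.~Walter. Schur--Weyl duality for the Clifford group with applications. \emph{Comm.\ Math.\ Phys.}, 2021.
\bibitem[Hao and Orlitsky(2020)]{hao} Y.~Hao and A.~Orlitsky. Data amplification: instance-optimal property estimation. \emph{ICML}, 2020.
\bibitem[Jiao et al.(2015)]{jiao} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans.\ Inf.\ Theory}, 2015.
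\bibitem[Kong and Valiant(2018)]{kong} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem[Kothari and Livni(2018)]{kothari} P.~Kothari and R.~Livni. Agnostic learning by refuting. \emph{ITCS}, 2018.
\bibitem[Manole and Ramdas(2023)]{manole} T.~Manole and A.~Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. \emph{IEEE Trans.\ Inf.\ Theory}, 2023.
\bibitem[McAllester(1999)]{mcallester} D.~McAllester. PAC-Bayesian model averaging. \emph{COLT}, 1999.
\bibitem[Montanari(2008)]{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur.\ Trans.\ Telecommun.}, 2008.
\bibitem[Niles-Weed and Rigollet(2022)]{nilesweed} J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 2022.
\bibitem[Raghavendra and Tan(2012)]{raghavendra} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
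\bibitem[Raskhodnikova et al.(2009)]{raskhodnikova} S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J.\ Comput.}, 2009.
\bibitem[Seeger(2002)]{seeger} M.~Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{JMLR}, 2002.
\bibitem[Shalev-Shwartz et al.(2010)]{shalev} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem[\v{S}palek(2008)]{spalek} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem[Vadhan(2017)]{vadhan} S.~Vadhan. On learning vs.\ refutation. \emph{COLT}, 2017.
\bibitem[Valiant and Valiant(2011)]{valiant} G.~Valiant and P.~Valiant. The power of linear estimators. \emph{FOCS}, 2011.
\bibitem[Wu and Yang(2019)]{wu} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann.\ Statist.}, 2019.
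\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Consider the $L+3$ nodes $0<\eta<1/2<1<4<\dots<L^2$. For each node $x$ put $c_x=\prod_{y\ne x}(x-y)^{-1}$, where the product is over the other nodes. These are the coefficients of a divided difference, so $\sum_xc_xp(x)=0$ for every polynomial $p$ of degree at most $L+1$. Their signs alternate.

Let $\mu_0$ be proportional to $|c_x|$ on the nodes where $c_x$ has the sign of $c_0$, and let $\mu_1$ be proportional to $|c_x|$ on the other nodes. Taking $p=1$ shows that the two normalizing constants are equal, so the moments agree. By alternation, $\mu_1$ does not charge $0$, and $\mu_0$ charges neither $\eta$ nor $1$.

It remains to bound $\mu_0(\{x\})\le|c_x/c_0|$. We have $|c_0|^{-1}=\eta(L!)^2/2$. Since $\prod_{j\ge1}(1-\frac1{2j^2})=\frac{\sin(\pi/\sqrt2)}{\pi/\sqrt2}>\frac13$,
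\[
\Big|\frac{c_{1/2}}{c_0}\Big|=\frac{\eta}{(\frac12-\eta)\prod_{j\le L}(1-\frac1{2j^2})}\le12\eta.
\]
Since $\prod_{1\le i\le L,\,i\ne j}|j^2-i^2|=(L-j)!\,(L+j)!/(2j^2)$,
\[
\Big|\frac{c_{j^2}}{c_0}\Big|=\frac{\eta}{(j^2-\eta)(j^2-\frac12)}\cdot\frac{(L!)^2}{(L-j)!\,(L+j)!}\le\frac{3\eta}{j^4}.
\]
Both bounds have the form $3\eta/x^2$.

\subsection{Proof of Corollary~\ref{cor:law}}\label{app:law}

(a) Since $\eps_n$ is nonincreasing, we may assume $n\ge240$ at the cost of changing $c$. Then \eqref{eq:uncond} gives $60\bn/N\ge\frac14-\frac15-\frac1{40}=\frac1{40}$.

(b) Suppose that $c_1t^{-\alpha}\le b_t\le c_2t^{-\alpha}$. Apply \eqref{eq:master} with $\beta=0$, $B=c_2$ and $N=\kappa\bn$, where the integer $\kappa$ satisfies $\frac{60}{1-2\alpha}\kappa^{2\alpha-1}c_2\le c_1/2$. This gives $2\eps_n\ge\frac{c_1}2(\kappa\bn)^{-\alpha}-6/n$.

(c) By \eqref{eq:uncond}, $b_N\to0$. So for each $\beta>0$, the number $B=\sup_ss^\alpha(b_s-\beta)_+$ is finite. Choose $\kappa$ with $\frac{60}{1-2\alpha}\kappa^{2\alpha-1}=1/2$. Given $N$, let $n\ge2$ be the largest integer with $\kappa\bn\le N$, if there is one. Then $n\log n\ge c_\alpha N$ and $1/n\le(n\log n)^{-\alpha}$, so \eqref{eq:master} gives
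\[
b_N-\beta\le\tfrac12BN^{-\alpha}+C_\alpha(A/N)^\alpha.
\]
If there is no such $n$, then $N\le C_\alpha$, and the same inequality follows from $b_N\le1$. Multiplying by $N^\alpha$ and taking the supremum yields $B\le2C_\alpha A^\alpha$. Now let $\beta\downarrow0$.

\subsection{Proof of \eqref{eq:tails}}\label{app:tails}

We intersect median-of-means intervals, following \citet{devroye}. By compactness, the infimum defining $\eps_n(\cP)$ is attained. For $1\le j\le n$, form $j$ disjoint blocks of size $\lfloor n/j\rfloor\ge n/(2j)$, and apply a minimax estimator to each. Each estimate has mean error at most $2j(A/n)^\alpha=je_n/128$, so it errs by more than $je_n/2$ with probability at most $1/64$. Let $I_j$ be the closed interval of length $je_n$ centered at a median of the $j$ estimates. Then $\Pr(R^*(P)\notin I_j)\le2^j64^{-j/2}=4^{-j}$. For $j>n$ let $I_j=[0,1]$, whose length is also at most $je_n$.

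Let $\hat\jmath$ be the smallest $j$ for which $\bigcap_{i\ge j}I_i$ is nonempty, and let $T$ be a point of that intersection. If $R^*(P)\in I_i$ for all $i\ge j$, then $\hat\jmath\le j$, and both $T$ and $R^*(P)$ lie in $I_j$. So $X=|T-R^*(P)|/e_n$ satisfies $\Pr(X>j)\le\frac43\,4^{-j}$ for all $j\ge1$. Hence $\E e^X\le e+\frac43\sum_{j\ge1}e^{j+1}4^{-j}<e^3$.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\textit{The problem.} Fix integers $k\ge1$ and $d\ge2$, and numbers $\lambda,\sigma\in(0,1]$. An observation is $z=(w,x,y)\in[k]\times\mathbb F_2^d\times\mathbb F_2^d$. Let $\cS$ be the set of symmetric $d\times d$ matrices over $\mathbb F_2$. Then $|\cS|\ge8$ and $d^2/3\le\log|\cS|\le d^2$. Each tuple $(M_1,\dots,M_k)\in\cS^k$ defines a kernel $p(y\mid w,x)=\ind\{y=M_wx\}$. Let $\Theta$ be the convex hull of these kernels, and let $\nu$ be uniform on them. A point mass on one of them has divergence at most $kd^2$ from $\nu$.

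For $p\in\Theta$, define $Q_p$ as follows. The pair $(w,x)$ is uniform. The label $y$ is drawn from $p(\cdot\mid w,x)$ with probability $\lambda$, and uniformly otherwise. Let $\cP=\{Q_p:p\in\Theta\}$. Write $\|\theta\|_w^2=\E_x\sum_y\theta(y\mid w,x)^2$ and $\|\theta\|^2=\frac1k\sum_w\|\theta\|_w^2$, and take the loss
\[
f(z,\theta)=\frac\sigma2\Big(1-\theta(y\mid w,x)+\frac\lambda2\|\theta\|^2\Big)\in[0,1].
\]
Expanding the expectation gives
\begin{equation}\label{eq:risk}
R_{Q_p}(\theta)=\text{const}+\frac{\sigma\lambda}4\big(\|\theta-p\|^2-\|p\|^2\big).
\end{equation}
Here and below, ``const'' does not depend on $p$, $\theta$ or $z$.

\textit{Estimation.} Let $\chi(z)=\ind\{x=y=0\}$. Its mean under $Q_p$ does not depend on $p$. Define the symmetric kernel
\[
g(z,z')=k\,\ind\{w=w'\}(-1)^{x\cdot y'+x'\cdot y}-(1-\lambda)\big(\chi(z)+\chi(z')\big).
\]
If $y'=Mx'$ with $M$ symmetric, the exponent equals $x'\cdot(Mx+y)$, so the sign averages over $x'$ to $\ind\{y=Mx\}$. If $(x',y')$ is uniform, the sign averages to $\chi(z)$. Therefore, under $Q_p$,
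\[
\E g(z,Z')=\lambda p(y\mid w,x)+\text{const},\qquad\E g(Z,Z')=\lambda^2\|p\|^2+\text{const}.
\]
The first expression has variance at most $\lambda^2/4$ as a function of $z$, and $\E g^2\le(\sqrt k+2)^2\le9k$. By Hoeffding's variance formula, the U-statistic with kernel $g$ has variance at most $\lambda^2/n+36k/n^2$ for $n\ge2$. By \eqref{eq:risk}, it yields an estimator of $R^*(Q_p)$ with mean error at most $\frac\sigma4(n^{-1/2}+6\sqrt k/(\lambda n))$. A constant estimator has error at most $\sigma\lambda/4$. So for all $n\ge1$,
\[
\eps_n(\cP)\le\frac\sigma4\Big(\frac1{\sqrt n}+\min\Big\{\lambda,\frac{6\sqrt k}{\lambda n}\Big\}\Big)\le\frac{\sigma k^{1/4}}{\sqrt n}.
\]
We set $\sigma^2=\min\{1,A/\sqrt k\}$, so that $\eps_n(\cP)\le\sqrt{A/n}$.

\textit{Learning.} The KL divergence of $Q_p$ from the uniform law is at most $\iota=\log(1+\lambda^2(2^d-1))$. Suppose that
\begin{equation}\label{eq:conditions}
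kd^2\le K\qquad\text{and}\qquad N\iota\le kd^2/9.
\end{equation}
Draw $M_1,\dots,M_k$ independently and uniformly from $\cS$, and let $p$ be their kernel. Then $\sum_wI(M_w;Z^N)\le N\iota\le\frac k3\log|\cS|$. By Fano's inequality, any guess of $M_w$ is wrong with probability at least $1/3$, on average over $w$.

Two distinct matrices disagree on at least half of all $x$, so their kernels are at distance at least $1$ in $\|\cdot\|_w$. Draw $\theta\sim\hrho_N$ and guess the matrix whose kernel is nearest to $\theta$ in $\|\cdot\|_w$. This guess is wrong only if $\|\theta-p\|_w\ge1/2$. Hence $\E\|\theta-p\|^2\ge1/12$. By \eqref{eq:risk}, for some $p$ the learner's risk exceeds that of the point mass $\rho=\delta_p$ by at least $\sigma\lambda/48$. Moreover, $\kl(\rho\|\nu)\le K$.

\textit{Parameters.} We may assume $N\ge\sqrt K$. Indeed, a learner can ignore data, and the claimed bound is of constant order at $N=\lceil\sqrt K\rceil$.

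If $N\le K/36$, take $\lambda=1$, $d=\lfloor K/(18N)\rfloor$ and $k=\lfloor K/d^2\rfloor$. Then $2\le d\le\sqrt K$ and $N\iota\le Nd\le K/18\le kd^2/9$, so \eqref{eq:conditions} holds. Since $d\ge K/(36N)$, we have $\sqrt k\le36N/\sqrt K$, and so $\sigma^2\lambda^2\ge\min\{1,A\sqrt K/(36N)\}$.

If $N>K/36$, take $d=2$, $k=\lfloor K/4\rfloor\ge K/8$ and $\lambda^2=K/(54N)$. Then $N\iota\le3N\lambda^2=K/18\le kd^2/9$, so \eqref{eq:conditions} holds. Here $\sigma^2\lambda^2\ge\min\{K,A\sqrt K\}/(54N)$.

In both cases $\sigma\lambda/48$ is at least the claimed bound for an absolute constant $c$.

\end{document}
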